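# An Approximation Dichotomy for Link Prediction with a Prescribed Degree Distribution Under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

The degree distributional approach to link prediction selects a network of maximum total link score whose sorted node degrees do not exceed those prescribed by a given distribution. The problem is NP-hard and has been solved by heuristics without a guarantee. We study its approximability separately for every distribution on the positive integers, with arbitrary nonnegative scores. We define an explicit parameter $\kappa\ge1$ of the distribution and give a randomized polynomial-time algorithm with ratio $O(\kappa\log^2 2\kappa)$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove a lower bound of $\Omega(\sqrt\kappa)$, and of $\Omega(\kappa/\log 2\Delta)$ when the degrees are at most $\Delta$. Under these assumptions, a constant ratio is achievable exactly when the distribution satisfies a doubling condition. An untruncated power law satisfies it exactly when its exponent $\alpha$ is at least 2. For a power law with $1<\alpha<2$ truncated at $\Delta$, the best ratio under the same assumptions is $\Delta^{(\alpha-1)(2-\alpha)/\alpha}$ up to logarithmic factors.

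*Keywords*: analysis of algorithms; approximation algorithms; degree distribution; link prediction

## 1. Introduction

Link prediction is the task of deciding which pairs of nodes will be connected in a network that has not yet been observed. It underlies friend recommendation, the monitoring of communication networks, and the choice of protein interactions to test. Most methods assign a score to every pair and predict the pairs with the highest scores (Liben-Nowell and Kleinberg 2007). Each link is then decided in isolation, so the predicted network need not resemble a real one. In particular, it need not reproduce the degree distribution, which is often close to a power law (Barabási and Albert 1999).

Lee et al. (2015) proposed to estimate the degree distribution from past networks and to maximize the total score subject to it. A distribution says how many hubs there are but not which nodes they are, so the optimization must choose the hubs together with the links. Lee et al. proved that this problem is NP-hard, solved it heuristically by rounding a linear program, and reported improved predictions on real networks. They worked mainly with power laws, and they named general distributions and large networks as directions for further work.

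Their hardness theorem leaves the main algorithmic question open. In a reduction the degrees are chosen by an adversary, whereas in an application they come from the data. One therefore wants to know, for the distribution at hand, how well the problem can be solved and by what method.

In this study, we address that question for every distribution $\mathcal P$ on the positive integers, allowing arbitrary nonnegative scores. We define one explicit number $\kappa=\kappa(\mathcal P)\in[1,\infty]$ and give a randomized polynomial-time algorithm with ratio $O(\kappa\log^2 2\kappa)$, independent of the size of the network. Our lower bounds assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They show that the ratio must be $\Omega(\sqrt\kappa)$, and $\Omega(\kappa/\log 2\Delta)$ if the largest degree is $\Delta$. Under these assumptions, a constant ratio is thus possible if and only if $\kappa$ is finite, which is equivalent to a simple doubling condition.

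Table 1 shows the consequences for power laws. The exponent $\xi(\alpha)$ is largest at $\alpha=\sqrt2$, where it equals $3-2\sqrt2\approx0.172$. The average exponents fitted by Lee et al. for their four networks lie between 1.32 and 1.57, close to this hardest value.

**Table 1. Approximation ratios for $\mathcal P(d)\propto d^{-\alpha}$ on $\{1,\dots,\Delta\}$, where $\xi(\alpha)=(\alpha-1)(2-\alpha)/\alpha$**

| Exponent | Ratio achieved | Conditional lower bound |
|---|---|---|
| $0\le\alpha<1$ | $O(1)$ | |
| $\alpha=1$ | $O(\log\Delta\,(\log\log\Delta)^2)$ | |
| $1<\alpha<2$ | $O(\Delta^{\xi(\alpha)}\log^2\Delta)$ | $\Omega(\Delta^{\xi(\alpha)}/\log\Delta)$ |
| $\alpha\ge2$ | $O(1)$, also for $\Delta=\infty$ | |

*Note.* The implied constants depend only on $\alpha$.

We review related work in §2 and state the main theorem in §3. The lower bound and the algorithm are developed in §4. Specific distributions and two baseline methods are examined in §5, and §6 discusses what remains open.

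## 2. Background

We know of no published approximation guarantee for the problem of Lee et al. (2015). The closest results are as follows.

*Degree Constraints on Named Nodes*: If every node has its own degree bound, the problem is maximum-weight $b$-matching and is solvable in polynomial time (Anstee 1987). Huang and Jebara (2009) and Deza et al. (2018) optimize sums of functions of the individual degrees. Such objectives do not prescribe how many nodes have each degree.

*Movable Capacities*: Chakrabarty et al. (2017) study a $k$-center problem in which a given collection of capacities is placed on facilities. There, only one end of each connection needs a capacity. In our problem both ends do.

*Dense Subgraphs*: Giving $k$ nodes the bound $k-1$ and all others the bound zero yields the densest $k$-subgraph problem. It has an $O(n^{1/4+\varepsilon})$-approximation (Bhaskara et al. 2010), and no constant-factor approximation under the Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010). Under the same hypothesis, Ghoshal and Lee (2022) determined its ratio up to a constant when $k/n$ is fixed. These results concern a single class of hubs whose degree bounds are never binding. A degree distribution may have unboundedly many classes, and many small hubs can substitute for a few large ones. The function $\xi$ also arises, in a different parametrization, in the work of Chlamtáč et al. (2012) on the smallest $m$-edge subgraph problem.

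*Power Law Graphs*: Gast et al. (2015) found a change in approximability at exponent 2 for dominating set. In that line of work the input graph follows a power law. Here the input is arbitrary and the distribution constrains the output.

*Techniques*: Our reduction follows the product constructions of Raghavendra and Steurer (2010) and Raghavendra et al. (2012), with the inverse logarithmic correlation used by Ghoshal and Lee (2022). We need many planted sets with bounded internal degrees, so we give a direct proof. Its coordinate-by-coordinate analysis adapts an idea of De et al. (2016). Our algorithm uses three standard devices: inflating selection probabilities so that both ends of a link are selected often enough (Kortsarz and Peleg 1998, Chlamtáč et al. 2012), rounding with alterations (Bansal et al. 2012), and earliest-deadline scheduling (Horn 1974). The new step trades hub size for hub number at all scales at once, with no loss depending on the number of scales.

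## 3. A Structural Parameter of the Degree Distribution

Let $V=\{1,\dots,n\}$. A *network* $F$ is a set of unordered pairs of nodes, called links, and its score is $s(F)=\sum_{e\in F}s_e$. The following is problem $(\mathrm{P_{DD}})$ of Lee et al. (2015), with every node allowed at least one link.

**Problem 1.**
*Instance*: Scores $s_e\ge0$ for all pairs $e$, and integers $b_1\ge\dots\ge b_n\ge1$.
*Task*: Call a network *feasible* if its $i$th largest degree is at most $b_i$ for every $i$. Find a feasible network of maximum score.

We write OPT for the optimal score. An algorithm has *ratio* $R$ if it always returns a feasible network and its expected score is at least $\mathrm{OPT}/R$.

For a distribution $\mathcal P$ on the positive integers, let
$$\beta(x)=\max\{d:\mathcal P(\text{degree}\ge d)\ge x\},\qquad 0<x\le1 .$$
This nonincreasing function gives the degree at relative rank $x$. Let $\mathrm{DD}(\mathcal P)$ denote Problem 1 with $b_i=\beta(i/n)$, where $n$ and the scores are arbitrary. To avoid questions of representation, we assume throughout that $b$ can be computed from $n$ in polynomial time.

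Our parameter and its finite counterpart are
$$\kappa(\mathcal P)=\sup_{0<h\le t\le1,\ D\ge1}\ \frac{\int_0^t\min(\beta,D)}{\int_h^t\beta+Dh^2/t},\tag{1}$$
$$\kappa(b)=\max_{1\le k\le \ell\le n,\ D\ge1}\ \frac{\sum_{i\le \ell}\min(b_i,D)}{\sum_{k<i\le \ell}b_i+Dk^2/\ell}.\tag{2}$$
Both are at least 1.

To interpret (1), let the scores be the adjacency matrix of a graph of degree about $D$ on $tn$ nodes. If the graph consists of small communities, each community can receive bounds of similar size, and the number of predicted links is of order $n$ times the numerator. If the graph is random, the $hn$ largest hubs span only about $nDh^2/t$ links, and every other link uses up the bound of a smaller node. Thus $\kappa$ measures how much more the distribution can extract from a clustered graph than from a random one.

Our lower bounds use the following assumption. The hypothesis is stated in §4.1.

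**Assumption 1.** The Small-Set Expansion Hypothesis holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every distribution $\mathcal P$ on the positive integers.*

(a) *Problem 1 has a randomized polynomial-time algorithm with ratio $C\kappa(b)\ln^2(e\kappa(b))$. Every instance of $\mathrm{DD}(\mathcal P)$ has $\kappa(b)\le4\kappa(\mathcal P)$.*

(b) *Under Assumption 1, no randomized polynomial-time algorithm for $\mathrm{DD}(\mathcal P)$ has a constant ratio below $c\sqrt{\kappa(\mathcal P)}$. If $\mathcal P$ is supported on $\{1,\dots,\Delta\}$, none has a ratio below $c\,\kappa(\mathcal P)/\ln(e\Delta)$.*

(c) *$\kappa(\mathcal P)$ is finite if and only if there is a constant $C_0$ such that*
$$\int_{\sigma^2t}^{t}\beta\ \le\ C_0\int_{\sigma t}^{t}\beta\qquad\text{for all }0<t\le1,\ 0<\sigma\le\tfrac12 .\tag{3}$$
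*In that case $\kappa(\mathcal P)\le\max(4,C_0)$.*

**Corollary 1.** *Under Assumption 1, $\mathrm{DD}(\mathcal P)$ has a randomized polynomial-time algorithm with constant ratio if and only if $\mathcal P$ satisfies (3).*

Condition (3) can be read on a rank-degree plot with a logarithmic rank axis. Doubling the width of any window toward the hubs may multiply the total degree in the window by at most a constant.

We prove part (c) here and the other parts in §4.

*Proof of Theorem 1(c).* Assume (3) and put $\sigma=h/t$. If $\sigma>1/2$, the numerator of (1) is at most $Dt\le4Dh^2/t$. Otherwise it is at most
$$D\sigma^2t+\int_{\sigma^2t}^t\beta\le Dh^2/t+C_0\int_h^t\beta .$$
Hence $\kappa(\mathcal P)\le\max(4,C_0)$.

Conversely, let $\kappa=\kappa(\mathcal P)$ be finite. Fix $t$, write $I(\sigma)=\int_{\sigma t}^t\beta$, and let $\sigma\le\sigma_0:=1/(4\kappa^2)$. Taking $h=\sigma t$ and $D=I(\sigma)/(\sigma^2t)\ge1$ in (1) gives
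$$\int_0^t\min(\beta,D)\le2\kappa I(\sigma)=2\kappa\sigma^2tD .$$
It follows that $\beta<D$ on $(2\kappa\sigma^2t,t]$. Because $2\kappa\sigma^2\le\sigma^{3/2}$, we obtain $I(\sigma^{3/2})\le2\kappa I(\sigma)$. Two applications give $I(\sigma^2)\le I(\sigma^{9/4})\le4\kappa^2I(\sigma)$.

For $\sigma_0<\sigma\le1/2$ we have $I(\sigma^2)/I(\sigma)\le2\beta(\sigma_0^2t)/\beta(t)$, so it suffices to show that
$$\sup_{0<x\le1}\beta(x/2)/\beta(x)<\infty.\tag{4}$$
For $x>1/(4\kappa)$ the quotient is at most $\beta(1/(8\kappa))$. For smaller $x$, take $h=x$, $t=4\kappa x$, and $D=\beta(x/2)$ in (1). This gives $xD/2\le4\kappa^2x\beta(x)+xD/4$, so $D\le16\kappa^2\beta(x)$. □

## 4. Solution Methodology

### 4.1. Computational Complexity of $\mathrm{DD}(\mathcal P)$

The reduction produces a slightly smaller gap than (1), namely
$$\tilde\kappa=\sup_{0<h\le t\le1,\ D\ge1}\ \frac{\int_0^t\min(\beta,D)}{\int_h^t\beta+(Dh^2/t)\ln(et/h)}.\tag{5}$$
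Because $\beta\ge1$ and $D\ge1$, the denominators of (1) and (5) are at least $t-h+h^2/t\ge3t/4$.

**Lemma 1.** *We have $\tilde\kappa\ge\sqrt{\kappa(\mathcal P)}/6$. If $\beta\le\Delta$, then also $\tilde\kappa\ge\kappa(\mathcal P)/(3\ln(e\Delta))$.*

*Proof.* Take a triple $(h,t,D)$ whose quotient in (1) is $R\ge1$, and let $X$ be its denominator. Put
$$\lambda=\ln(et/h),\qquad h_1=h/\lambda,\qquad D_1=2Xt/h^2,\qquad Y=\int_{h_1}^t\beta .$$
Then $D_1\ge D$, and $X\ge3t/4$ gives $D_1/\lambda\ge1$. We evaluate (5) at three triples.

- The triple $(h,t,D)$ gives $\tilde\kappa\ge R/\lambda$.
- The triple $(h_1,t,D_1)$ gives $\tilde\kappa\ge RX/(Y+2X)$, because $\lambda+\ln\lambda\le\lambda^2$.
- The triple $(h,t,D_1/\lambda)$ has denominator at most $3X$. If $\beta(h_1)\le D_1/\lambda$, its numerator is at least $Y$. Otherwise the numerator is at least $h_1D_1/\lambda=2Xe^{\lambda-1}/\lambda^2\ge X\lambda/2$.

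Use the first triple if $\lambda\le\sqrt R$, the second if $Y\le X\sqrt R$, and the third otherwise. In each case $\tilde\kappa\ge\sqrt R/6$.

If $\beta\le\Delta$, we may assume $D\le\Delta$. Let $h'=\max(h,t/\sqrt\Delta)$. Then $Dh'^2/t\le\max(X,t)\le4X/3$, so the denominator of (5) at $(h',t,D)$ is at most $3X\ln(e\Delta)$. □

Finite sets carry the uniform probability measure $\mu$, and $\langle f,g\rangle=\mathbb E[fg]$. We identify a regular graph with the symmetric transition matrix of its random walk.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph $G$ on a set $U$.*

- *Yes: some $S\subseteq U$ with $\mu(S)=\delta$ has $\langle 1_S,G1_S\rangle\ge(1-\eta)\delta$.*
- *No: every $S\subseteq U$ with $\mu(S)=\delta$ has $\langle 1_S,G1_S\rangle\le\eta\delta$.*

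We may assume that $\delta|U|$ is an integer of size at least 4. A random set of measure $\delta$ then has $\mathbb E\langle1_S,G1_S\rangle\ge\delta^2/2$. No instances therefore exist only if $\delta\le2\eta$, which we also assume.

**Lemma 2.** *Fix an integer $L\ge1$ and rationals $\rho\in(0,1/2]$ and $\gamma\in(0,1]$. Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish the following cases for a symmetric stochastic matrix $H$ on a finite set $W$.*

- *Yes: there are disjoint sets $W_1,\dots,W_L$ of measure at most $1/L$ each, and symmetric matrices $H_j$ supported on $W_j\times W_j$, such that $0\le H_j\le H$ entrywise, the row sums of $H_j$ are at most $\rho$, and $\langle1,H_j1\rangle\ge\rho/(20L)$.*
- *No: every $f:W\to[0,1]$ satisfies $\langle f,Hf\rangle\le(\mathbb Ef)^{2/(1+\rho)}+\gamma$.*

*Proof.* Take an instance $G$ with $\eta\le1/20$ to be chosen later. Let $\Omega=U\times\{1,\dots,L\}$, and let $G$ act on $\Omega$ by moving the first component and preserving the second, which we call the label. Put $R=\lceil1/\delta\rceil$ and $W=\Omega^R$.

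One step of $H$ is defined as follows. Independently, each coordinate takes two steps of $G$ with probability $\rho$, and is otherwise replaced by a uniform element of $\Omega$. The coordinates are then permuted uniformly at random. The matrix $H$ is symmetric, stochastic, and computable in polynomial time.

*Yes case.* Let $W_j$ consist of the tuples that have exactly one coordinate in $S\times\{1,\dots,L\}$, that coordinate having label $j$. These sets are disjoint and have equal measure. For $z,z'\in W_j$, let $H_j(z,z')$ be the probability that the step leads from $z$ to $z'$ and that the distinguished coordinate of $z$ walks in $G$ to become the distinguished coordinate of $z'$. Reversing the step shows that $H_j$ is symmetric. Its row sums are at most $\rho$.

By the Cauchy–Schwarz inequality, $\langle1_S,G^21_S\rangle=\|G1_S\|^2\ge(1-\eta)^2\delta$. From a uniform starting point, each other coordinate avoids $S$ both before and after the step with probability at least $1-2\delta$. As $\delta\le1/10$,
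$$\langle1,H_j1\rangle\ge R\cdot\frac{\rho(1-\eta)^2\delta}{L}\,(1-2\delta)^{R-1}\ge\frac{0.9\cdot0.8^{10}\,\rho}{L}\ge\frac{\rho}{20L}.$$

*No case.* Let $\bar f$ be the average of $f$ over coordinate permutations, and let $g=G^{\otimes R}\bar f$. Then $g$ is symmetric, takes values in $[0,1]$, and has mean $\mathbb Ef$. Symmetrization is an orthogonal projection that commutes with tensor powers, so
$$\langle f,Hf\rangle=\mathbb E[g(Z)g(Z')].$$
Here $Z$ is uniform on $W$, and independently for each $i$, the coordinate $Z'_i$ equals $Z_i$ with probability $\rho$ and is otherwise resampled.

Put $\varepsilon=\gamma/10$ and $R'=\lfloor(1-\varepsilon)R\rfloor$. Define the martingales
$$X_i=\mathbb E[g(Z)\mid Z_1,\dots,Z_i],\qquad X_i'=\mathbb E[g(Z')\mid Z'_1,\dots,Z'_i].$$

*Step 1: The last coordinates can be dropped.* Let $g=\sum_Ig^I$ be the orthogonal decomposition of Efron and Stein (1981). Then $\mathbb E[g(Z)g(Z')]=\sum_I\rho^{|I|}\|g^I\|^2$, and $\mathbb E[X_{R'}X'_{R'}]$ is the same sum restricted to $I\subseteq\{1,\dots,R'\}$. By symmetry, $\|g^I\|$ depends only on $|I|$. The fraction of $d$-element sets omitted is at most $d(R-R')/R$, and $d\rho^d\le1$. Hence
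$$\langle f,Hf\rangle\le\mathbb E[X_{R'}X'_{R'}]+\varepsilon+\delta.\tag{6}$$

*Step 2: The increments have small third moments.* Fix $i\le R'$ and the values $Z_1,\dots,Z_{i-1}$. Average the first $i-1$ arguments of $\bar f$ over independent $G$-steps from these values. The result is a symmetric $[0,1]$-valued function of $R-i+1\ge\varepsilon/\delta$ variables. Let $\psi:\Omega\to[-1,1]$ be its conditional expectation given one variable, minus its mean. The copies of $\psi$ for different variables are orthogonal components of that function, so $\|\psi\|^2\le\delta/\varepsilon$. Moreover, $X_i-X_{i-1}=(G\psi)(Z_i)$.

For $\lambda\in(0,1)$, let $A=\{|\psi|>\lambda\}$ and $A'=\{|G\psi|>2\lambda\}$. Each has measure at most $\delta/(\varepsilon\lambda^2)$. The projection of $A\cup A'$ to $U$ can therefore be divided into at most $M=\lceil8L/(\varepsilon\lambda^2)\rceil$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so the No condition gives $\langle1_{A'},G1_A\rangle\le M^2\eta\delta$.

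On $A'$ we have $2\lambda<|G\psi|\le\lambda+G1_A$. Thus $\mu(A')\le M^2\eta\delta/\lambda$, and
$$\mathbb E|G\psi|^3\le2\lambda\|G\psi\|^2+\mu(A')\le\zeta\delta,\qquad\text{where }\ \zeta=\frac{2\lambda}{\varepsilon}+\frac{M^2\eta}{\lambda}.\tag{7}$$
The same bound holds for the increments of $X'$.

*Step 3: A potential function.* Let $a=1/(1+\rho)$ and $J(x,x')=((x+\varepsilon)(x'+\varepsilon))^a$. On $[0,1]^2$ we have $J(x,x')\ge xx'$, and the third derivatives of $J$ are bounded in terms of $\varepsilon$.

Condition on the first $i-1$ coordinates of $Z$ and $Z'$. Write $(x,x')=(X_{i-1},X'_{i-1})$, and let $\varphi(Z_i)$ and $\varphi'(Z'_i)$ be the next increments. They have mean zero and covariance $\rho\langle\varphi,\varphi'\rangle$. Because $\rho a^2=a(1-a)$, the second-order term in the Taylor expansion of $J(X_i,X'_i)$ has expectation
$$-\frac{a(1-a)}2\,J(x,x')\,\Big\|\frac{\varphi}{x+\varepsilon}-\frac{\varphi'}{x'+\varepsilon}\Big\|^2\le0 .$$
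By (7), the remainder has expectation at most $C_\varepsilon\zeta\delta$, where $C_\varepsilon$ depends only on $\varepsilon$. There are at most $2/\delta$ steps, so
$$\mathbb E[X_{R'}X'_{R'}]\le(\mathbb Ef+\varepsilon)^{2a}+2C_\varepsilon\zeta\le(\mathbb Ef)^{2a}+4\varepsilon+2C_\varepsilon\zeta .$$
Choose first $\lambda$ and then $\eta$ so small that $2\eta+2C_\varepsilon\zeta\le\gamma/2$. Together with (6), this proves the No case. □

*Proof of Theorem 1(b).* By Lemma 1, it suffices to prove hardness within an absolute constant times each quotient in (5). Fix $(h,t,D)$, and let $A$ and $X$ be the numerator and denominator. Losing a constant factor, we may take $h$ and $t$ rational and $D$ an integer. Put $\sigma=h/t$, and apply Lemma 2 with
$$L=2D,\qquad\rho=1/\lceil2+\ln(1/\sigma)\rceil,\qquad\gamma=\sigma^2 .$$

Replace each $z\in W$ by a cloud of $T$ nodes, and let $\ell=T|W|$. Here $T\ge D/\rho$ is a large constant chosen so that $\ell/L$, $n=\ell/t$, and $k=hn$ are integers. Add $n-\ell$ further nodes. Independently, give each pair of distinct nodes in clouds $z$ and $z'$ the score 1 with probability $DH(z,z')/(\rho T)$. All other scores are 0.

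*No case.* Let $Q$ be a set of $k$ cloud nodes, and let $f(z)$ be the fraction of cloud $z$ that lies in $Q$. Then $\mathbb Ef=\sigma$ and $\sigma^{2/(1+\rho)}\le e^2\sigma^2$. The number $Y$ of pairs of score 1 inside $Q$ therefore satisfies
$$2\,\mathbb EY\le\frac{D\ell}{\rho}\langle f,Hf\rangle\le26\,D\ell\sigma^2\ln(e/\sigma).$$
We have $\mathbb Ee^Y\le e^{2\mathbb EY}$, so $\Pr(Y\ge2\mathbb EY+\ell)\le e^{-\ell}$. With probability at least $1-(2/e)^\ell$, this event occurs for no $Q$.

Given a feasible network, delete its links of score 0 and let $Q$ consist of the $k$ cloud nodes of largest degree. The number of links not inside $Q$ is at most $\sum_{k<i\le\ell}b_i\le n\int_h^t\beta$. Because $\ell\le4nX/3$, we obtain $\mathrm{OPT}\le28\,nX$.

*Yes case.* Let $c_j=\min(\beta(jt/L),D)$. The clouds of $W_j$ contain at most $\ell/L$ nodes. Give them ranks in $((j-1)\ell/L,\,j\ell/L]$, so that their degree bounds are at least $c_j$.

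Within these clouds, independently mark each pair of score 1 with probability $c_jH_j(z,z')/(4DH(z,z'))$. Every node has expected marked degree at most $c_j/4$. The expected number of marked pairs is at least
$$\frac{(T-1)|W|\,c_j}{8\rho}\langle1,H_j1\rangle\ge\frac{\ell c_j}{320L}.$$
Delete a marked pair if one of its ends lies in at least $c_j$ other marked pairs. By Markov's inequality, each marked pair survives with probability at least $1/2$. The surviving pairs form a feasible network.

By monotonicity of $\beta$, we have $(t/L)\sum_jc_j\ge A-tD/L\ge A/2$. Hence $\mathbb E[\mathrm{OPT}]\ge nA/1280\ge\ell/1280$. Changing one score changes OPT by at most 1, so the Efron–Stein inequality gives $\mathrm{Var}(\mathrm{OPT})\le D\ell/\rho$. For large $T$, Chebyshev's inequality yields $\mathrm{OPT}\ge nA/2560$ with probability at least $0.99$.

The two cases differ by a factor $\Omega(A/X)$. An algorithm with constant ratio $R$, repeated $O(R)$ times, attains $\mathrm{OPT}/(2R)$ with probability at least $0.99$. If $R$ were below a small absolute constant times $A/X$, it would distinguish the cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. □

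### 4.2. Approximating Scheme

A fractional solution may give two nodes the bound $B$ with a small weight $y$ each, and give their link the same weight $y$. Independent rounding selects both ends only with probability $y^2$. We therefore make each node a smaller hub more often, using a probability $p\ge\sqrt y$ and a bound of about $By/p$. The smaller bounds must be available in $b$ for all nodes and scales simultaneously. This is a scheduling problem, and we show that it becomes feasible when the fractional solution is scaled down by $O(\kappa(b))$.

#### 4.2.1. Repair and Normalization

**Lemma 3.** *Let $K$ and $L$ be positive integers, and suppose the $i$th largest degree of $F$ is at most $Kb_{\lceil i/L\rceil}$ for all $i$. A feasible network of expected score at least $s(F)/(4KL^2)$ can be found in polynomial time.*

*Proof.* Sort the nodes by degree and divide them into consecutive blocks of $L$ nodes, the last possibly smaller. Greedy edge coloring divides the links inside blocks into at most $2L$ matchings. Each matching is feasible because $b_n\ge1$.

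For the links between blocks, retain one uniformly random node from each block. Each such link survives with probability at least $1/L^2$. The node retained from block $j$ has degree at most $Kb_j$, so it can be split into at most $b_j$ copies of degree at most $K$. Greedy edge coloring of the split graph gives at most $2K$ color classes, each of which is feasible.

One of the two kinds of links carries half of $s(F)$. Return the best color class found. □

Let $b'_i$ be the smallest power of two that is at least $b_{2^{\lfloor\log_2i\rfloor}}$. Then $b_i\le b'_i\le2b_{\lceil i/2\rceil}$. Replacing $b$ by $b'$ does not decrease OPT or the denominator of (2), and it multiplies the numerator by at most 4. By Lemma 3, a solution for $b'$ can be converted to one for $b$ with a constant loss. We therefore assume $b=b'$ from now on.

Call the distinct values of $b$ *classes*, and write $N(u)=|\{i:b_i\ge u\}|$. For a class $B$, the number $N(B)$ either equals $n$ or has the form $2^j-1$. Hence
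$$\sum_{\text{classes }B\ge u}N(B)\le3N(u).\tag{8}$$

Put $\kappa=\kappa(b)$ and $\theta=1/(100\kappa)$. For fixed $k$ and $\ell$, the quotient in (2) is monotone in $D$ between consecutive entries of $b$ and is maximized at one of them. Thus $\kappa$ is computable in polynomial time.

#### 4.2.2. Linear Relaxation

A *request* is a pair $r=(v,B)$ of a node and a class. We say that $r$ is *at* $v$ and write $B_r=B$. We use a variable $y_r\ge0$ for each request, and a variable $x_{rr'}\ge0$ for each unordered pair of requests at different nodes. Let $s_{rr'}$ be the score of the corresponding pair of nodes. The relaxation is
$$\begin{aligned}
\text{maximize}\quad&\sum_{\{r,r'\}} s_{rr'}x_{rr'}\\
\text{subject to}\quad&\sum_{r\text{ at }v}y_r\le1&&\text{for every node }v,\\
&\sum_{r:\,B_r=B}y_r\le|\{i:b_i=B\}|&&\text{for every class }B,\\
&\sum_{r'\text{ at }v'}x_{rr'}\le y_r&&\text{for every }r\text{ and every other node }v',\\
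&\sum_{r'}x_{rr'}\le B_ry_r&&\text{for every }r.
\end{aligned}$$
Its value is at least OPT. Fix an optimal solution and discard the requests with $y_r=0$. By the first two constraints, every set $Z$ of $\ell$ nodes satisfies
$$\sum_{r\text{ at a node of }Z}y_r\min(B_r,D)\le\sum_{i\le\ell}\min(b_i,D).\tag{9}$$

Below, powers of two may have negative exponents. Let $q_r$ be the power of two in $[\sqrt{\theta y_r},\,2\sqrt{\theta y_r})$, so that $q_r\le1/8$. Define the *mass* and the *deadline* of $r$ by
$$m_r=q_r^2B_r,\qquad w_r=q_rB_r .$$
Then $\theta y_rB_r\le m_r\le4\theta y_rB_r$ and $m_r=w_rq_r$. Different requests at one node have different pairs $(w_r,q_r)$ of powers of two. Summing two geometric series gives, for all $w,q>0$,
$$\sum_{r\text{ at }v:\ w_r\le w,\ q_r\le q}m_r\le4wq.\tag{10}$$

#### 4.2.3. Choice of Hub Sizes

**Lemma 4.** *There is an integer $\Lambda=O(\ln(e\kappa))$ with the following property. In polynomial time, one can assign to each request a power of two $u_r\in[1,b_1]$ and a probability $p_r$ such that:*

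(i) *$q_r\le p_r\le1$ and $p_ru_r\ge m_r$;*

(ii) *$\sum_{r\text{ at }v:\,u_r\le u}m_r\le3u$ for every node $v$ and every $u\ge1$;*

(iii) *$\sum_{r:\,u_r\ge u}p_r\le\Lambda N(u)$ for every $u\ge1$.*

*Proof.* Let $B_0$ be the largest class with $N(B_0)\ge\theta n$. Call a request *common* if $B_r\le B_0$, and *rare* otherwise. For a rare request $r$, let $a_r$ be the total mass of the rare requests at the same node whose deadlines are at most $w_r$. By (10) with $q=1/8$, we have $m_r\le a_r\le w_r$. Call a rare request *light* if $a_r\le\theta^2B_0$, and *heavy* otherwise. We treat the three kinds separately.

*Common requests.* Set $u_r=B_r$ and $p_r=q_r$. Then (i) holds, and the contribution to (ii) is at most $4\theta u\le u$. For a class $B\le B_0$, the Cauchy–Schwarz inequality gives
$$\sum_{r:B_r=B}q_r\le2\sqrt{\theta nN(B)}\le2N(B).$$
By (8), the contribution to (iii) is at most $6N(u)$.

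*Light requests.* Set $u_r=B_0$ and $p_r=\max(q_r,m_r/B_0)$. The light requests at a node have total mass at most $\theta^2B_0$, so they contribute at most $u$ to (ii). They also satisfy $q_r\le\theta\sqrt{B_0/B_r}$. Their probabilities therefore sum to at most $3\theta$ at each node. This gives (i), and a contribution to (iii) of at most $3\theta n\le3N(u)$ when $u\le B_0$ and of zero otherwise.

*Heavy requests.* Call the powers of two in $(\theta^2B_0,b_1]$ *levels*, and process them in increasing order. At level $u$, consider the unassigned heavy requests with $a_r\le u$. Assign them to level $u$ in order of nondecreasing deadline, stopping when the mass assigned to this level reaches $uN(u)$ or none is left.

*Claim: Every heavy request $r$ is assigned to a level that is at most $w_r$.*

Suppose that a heavy request with deadline $w$ is still unassigned after level $w$. Call a level $u\le w$ *tight* if its mass reached $uN(u)$ and all its requests have deadlines at most $w$. Level $w$ is tight. Let $a$ be the smallest level such that all levels in $[a,w]$ are tight.

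Every request assigned to these levels has $a_r>a/2$. Indeed, if $a/2$ is not a level, then $a/2\le\theta^2B_0<a_r$. If $a/2$ is a level, it is not tight, so no heavy request with $a_r\le a/2$ and $w_r\le w$ remained after it.

Let $Z$ be the set of nodes of the requests assigned to levels in $[a,w]$, and let $\ell=|Z|$. Let $X$ be the total mass of the rare requests at nodes of $Z$ with deadlines at most $w$. The preceding paragraph gives $X\ge a\ell/2$. Because the levels are tight and the $b_i$ are powers of two, we also have
$$X\ge\sum_{\text{levels }u\in[a,w]}uN(u)\ge\sum_{i:\,b_i\ge a}\min(b_i,w).$$
Put $k=\min(\ell,N(w))\ge1$. Entries of $b$ below $a$ are at most $a/2$, so
$$k\le X/w,\qquad\sum_{k<i\le\ell}b_i\le X+a\ell/2\le2X .$$

Now put $q=X/(8w\ell)$ and $D=w/q$, so that $Dk^2/\ell\le8X$. By (10), the requests with $q_r\le q$ contribute at most $4wq\ell=X/2$ to $X$. The remaining requests have $B_r=w_r/q_r<D$, and in particular $D>1$. By (9) and (2),
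$$\frac X2\le4\theta\sum_{i\le\ell}\min(b_i,D)\le4\theta\kappa\,(2X+8X)=\frac{2X}5 .$$
This contradiction proves the claim.

For a request assigned to level $u$, set $p_r=m_r/u$ and $u_r=\max(u,1)$. Property (i) follows from $m_r\le a_r\le u\le w_r$. The heavy requests at one node with $u_r\le u$ all have $a_r\le u$. Considering the one with the largest deadline shows that their total mass is at most $u$. This completes (ii).

The mass assigned to level $u$ is at most $uN(u)+u$, so its probabilities sum to at most $2N(u)$. Since $N(u)=n$ for $u\le1$, property (iii) follows once we show that, for every $u>0$,
$$\sum_{\text{levels }u'\ge u}N(u')=O(\log(1/\theta))\,N(u).\tag{11}$$

There are $O(\log(1/\theta))$ levels up to $B_0$. Next, let $B'<B$ be consecutive classes with $B>B_0$. Apply (2) with $k=N(B)<\theta n$, $\ell=\lceil k/\theta\rceil\le n$, and $D=B$. This gives
$$kB\le\kappa\,(kB'/\theta+\theta kB),$$
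so $B\le B'/\theta^2$. Hence $(B',B]$ contains at most $2\log_2(1/\theta)$ levels, each with $N(u')=N(B)$. Summing with (8) proves (11). □

#### 4.2.4. Rounding

*Proof of Theorem 1(a).* Select each request independently with probability $p_r$. If both $r$ and $r'$ are selected, *draw* the pair $\{r,r'\}$ independently with probability $\theta x_{rr'}/(p_rp_{r'})$. This is at most 1, because
$$\theta x_{rr'}\le\theta\sqrt{y_ry_{r'}}\le q_rq_{r'}.$$
Each pair is thus drawn with probability $\theta x_{rr'}$. Discard a drawn pair if any of the following occurs.

1. Another drawn pair joins the same two nodes.
2. For one of its ends $r$, at node $v$, at least $100u_r$ other drawn pairs have an end $r''$ at $v$ with $u_{r''}\le u_r$.
3. For one of its ends $r$, at least $20\Lambda N(u_r)$ requests $r''$ outside the pair are selected and have $u_{r''}\ge u_r$.

Condition on $\{r,r'\}$ being drawn. Another pair $f$ is then drawn with probability $\theta x_f/p_r$ if it contains $r$, with probability $\theta x_f/p_{r'}$ if it contains $r'$, and with probability $\theta x_f$ otherwise.

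The first event has probability at most $\theta y_r/p_r+\theta y_{r'}/p_{r'}+\theta\le0.26$.

For the second event, the pairs containing $r$ contribute at most $m_r/p_r\le u_r$ to the expected count. The pairs joining $r'$ to another request at $v$ contribute at most $1/8$. All other pairs contribute at most $3u_r$, by Lemma 4(ii). The event therefore has probability at most $1/20$ for each end.

The third event has probability at most $1/20$ for each end, by Lemma 4(iii).

A drawn pair is thus kept with probability at least $1/2$. The kept pairs define a network $F$ without repeated links, and $\mathbb E\,s(F)\ge\theta\,\mathrm{OPT}/2$.

For a node $v$ of positive degree, let $U_v$ be the largest $u_r$ among the ends of kept pairs at $v$. By the second rule, $v$ has degree at most $100U_v$. Let $u$ be the $i$th largest of the values $U_v$. Applying the third rule to a kept end with $u_r=u$ gives
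$$i\le20\Lambda N(u)+2\le22\Lambda N(u).$$
Hence $u\le b_{\lceil i/(22\Lambda)\rceil}$. Lemma 3 with $K=100$ and $L=22\Lambda$ now yields a feasible network. The overall ratio is $O(\Lambda^2/\theta)=O(\kappa\ln^2(e\kappa))$.

It remains to compare (2) with (1) for the original vector $b_i=\beta(i/n)$. Given $k$ and $\ell$, take $t=\ell/n$ and $h=\min(k+1,\ell)/n$. By monotonicity of $\beta$,
$$\sum_{i\le\ell}\min(b_i,D)\le n\int_0^t\min(\beta,D),\qquad n\int_h^t\beta\le\sum_{k<i\le\ell}b_i .$$
Also $nDh^2/t\le4Dk^2/\ell$. Therefore $\kappa(b)\le4\kappa(\mathcal P)$. □

## 5. Study of Specific Distributions

We use the following sufficient condition for (3):
$$\beta(\sigma x)\le C_1\,\beta(x)/\sigma\qquad\text{for all }\sigma,x\in(0,1].\tag{12}$$
It gives $\int_{\sigma^2t}^{\sigma t}\beta=\sigma\int_{\sigma t}^t\beta(\sigma x)\,dx\le C_1\int_{\sigma t}^t\beta$, so (3) holds with $C_0=1+C_1$.

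### 5.1. Power Laws

The next theorem and Theorem 1 together give Table 1.

**Theorem 2.** *Let $\mathcal P(d)\propto d^{-\alpha}$ on $\{1,\dots,\Delta\}$, where $\Delta\ge2$, and $\Delta=\infty$ is allowed if $\alpha>1$. With constants depending only on $\alpha$:*

(a) *$\kappa(\mathcal P)=O(1)$ if $\alpha\ge2$ or $0\le\alpha<1$, and $\kappa(\mathcal P)=O(\log\Delta)$ if $\alpha=1$;*

(b) *$\kappa(\mathcal P)=\Theta(\Delta^{\xi(\alpha)})$ if $1<\alpha<2$. In particular, $\kappa(\mathcal P)=\infty$ if also $\Delta=\infty$.*

*Proof.* In (1) we may assume $D\le\Delta$. If $h>t/2$, the quotient is at most 4, so for upper bounds we may also assume $h\le t/2$. The numerator is always at most $Dh+\int_h^t\beta$.

Let $\alpha\le1$ and $\tau=\mathcal P(\text{degree}\ge\Delta/2)$. If $h\le\tau/2$, then $Dh\le2\int_h^{2h}\beta$. Otherwise $Dh\le(2/\tau)Dh^2/t$. Hence $\kappa(\mathcal P)\le\max(4,2/\tau)$. We have $\tau=\Omega(1)$ for $\alpha<1$ and $\tau=\Omega(1/\log\Delta)$ for $\alpha=1$.

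Now let $\alpha>1$ and $\nu=1/(\alpha-1)$. The tail $\mathcal P(\text{degree}\ge d)$ is $O(d^{1-\alpha})$ for all $d$ and $\Omega(d^{1-\alpha})$ for $d\le\Delta/2$. Thus $\beta(x)=\Theta(\min(\Delta,x^{-\nu}))$. If $\alpha\ge2$, then $\nu\le1$ and (12) holds.

Suppose $1<\alpha<2$, so that $\nu>1$. If $h\le D^{-1/\nu}$, then $\beta(2h)=\Omega(D)$ and the quotient is $O(1)$. Otherwise the numerator is $O(D^{1-1/\nu})$, and the denominator is
$$\Omega(h^{1-\nu}+Dh^2)=\Omega\big(D^{(\nu-1)/(\nu+1)}\big).$$
For every finite $D\le\Delta$, both estimates are attained up to constants at $t=1$ and $h=D^{-1/(\nu+1)}$. Finally,
$$1-\frac1\nu-\frac{\nu-1}{\nu+1}=(2-\alpha)-\frac{2-\alpha}{\alpha}=\xi(\alpha).\qquad\square$$

### 5.2. General Degree Distributions

Suppose that $\mathcal P(\text{degree}\ge2d)\le\frac12\mathcal P(\text{degree}\ge d)$ for all $d\ge d_0$. Then $\beta(2^{-j}x)\le2^j(\beta(x)+d_0)$, so (12) holds. This covers the normal, Poisson, logistic, and exponential distributions tested by Lee et al. (2015), when restricted to the positive integers. Each fixed distribution of these kinds admits a constant ratio.

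The weight of the tail alone does not decide the matter. A distribution with $\beta(x)=\Theta(x^{-1}\ln^p(e/x))$, for fixed $p>0$, has a heavier tail than the power law with exponent 2, and direct integration shows that it satisfies (3). In contrast, the distribution on the factorials with $\mathcal P(j!)\propto e^{-j!}$ has an exponentially small tail. It violates (4), because the ratios of consecutive degrees are unbounded. Under Assumption 1 it admits no constant ratio.

### 5.3. Baseline Methods

*The original relaxation.* Consider the linear relaxation of Lee et al. (2015) with one interval for each degree value. It allows every node to receive the average $\bar b$ of the bounds. Let the scores be the adjacency matrix of a $d$-regular graph, with $d=\lfloor\bar b\rfloor$ and $n$ large and even. The relaxation accepts all $nd/2$ links, whereas $\mathrm{OPT}\le\frac12\sum_i\min(b_i,d)$.

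For $\alpha=2$ we have $d=\Theta(\log\Delta)$ and $\mathrm{OPT}=O(n\log 2d)$. The gap is unbounded, although a constant ratio is achievable. For $1<\alpha<2$ we have $d=\Theta(\Delta^{2-\alpha})$ and $\mathrm{OPT}=O(nd^{2-\alpha})$. The gap is then $\Omega(\Delta^{\alpha\xi(\alpha)})$, which is polynomially larger than our ratio. For $1<\alpha\le2$, no rounding measured against that relaxation can match Table 1.

*Ordering with a degree check.* When $\alpha>2$, linear programming can be avoided. Scan the pairs by decreasing score, and accept each pair that keeps the network feasible. With one counter for each degree, this takes constant time per pair after sorting. The analysis uses the rank quotient method of Korte and Hausmann (1978).

**Proposition 1.** *This method has ratio $1+2\Gamma$, where $\Gamma=\max_k(b_1+\dots+b_k)/(kb_k)$. For power laws with $\alpha>2$, $\Gamma$ is bounded in terms of $\alpha$.*

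*Proof.* Fix a prefix of the scan, and let $F$ be the network accepted so far. Adding any rejected pair $e$ to $F$ creates, for some $d$, more than $N(d+1)$ nodes of degree at least $d+1$. One end of $e$ then has degree $d$ in $F$.

If some pair was rejected, take the least such $d$ over all rejected pairs, and let $Z$ be the set of nodes of degree at least $d$ in $F$. The set $Z$ meets every rejected pair. Also $|Z|>N(d+1)$, so $b_{|Z|}\le d$. A feasible network therefore contains at most
$$b_1+\dots+b_{|Z|}\le\Gamma|Z|d\le2\Gamma|F|$$
rejected pairs. It thus has at most $(1+2\Gamma)|F|$ links in the prefix. Summing over prefixes, weighted by the differences of consecutive scores, gives the ratio.

For $\alpha>2$ we have $\nu<1$, so $\int_0^t\beta=O(t\beta(t))$, and this bounds $\Gamma$. □

## 6. Conclusion and Discussion

We have shown that one explicit parameter of the degree distribution controls the approximability of degree distributional link prediction. Under Assumption 1, the distributions on the positive integers that admit a constant ratio are exactly those satisfying the doubling condition (3). Under the same assumption, our algorithm is optimal for every bounded distribution up to logarithmic factors in $\kappa$ and the largest degree. For power laws, a simple ordering rule gives a constant ratio when $\alpha>2$, and the stronger relaxation does so at $\alpha=2$. For $1<\alpha<2$, a loss polynomial in the largest degree is conditionally unavoidable, but its exponent never exceeds $0.172$.

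Several questions remain. When $\kappa$ is small compared with the logarithm of the largest degree, our bounds leave a gap between $\sqrt\kappa$ and $\kappa\log^2 2\kappa$. It would also be desirable to replace Assumption 1 by $\mathrm P\ne\mathrm{NP}$. We have not treated degree bounds equal to zero, or the variant in which existing links must be retained. Finally, our guarantees concern the total score. How much predictive accuracy follows from a higher score depends on the scoring method and is a separate statistical question.
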